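# LINEAR ADAPTIVITY GAPS IN BINARY MASKED GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked generator can inspect the values it has produced before it chooses the next positions to fill. Recent work shows that doing so can cut the depth from $\Omega(L/\log L)$ rounds to three, for pairwise-independent four-symbol targets of length $L$ and total variation error $1/20$. We prove that the gap is linear, even on two symbols. We construct binary targets that are sampled exactly in three rounds, while every randomized schedule that ignores the values needs more than $0.89L$ rounds to reach error $1/20$. With $T$ rounds its error is at least $1-2e^{-\Omega(L/T)}$, and the order of this exponent is optimal. A linear gap persists when every $(1/2-\zeta)L$ positions are jointly uniform, for any fixed $\zeta>0$. When every $(1/2+\zeta)L$ positions are jointly uniform, a bounded number of preplanned rounds reaches any fixed error. For every prime-power alphabet size $q$, this threshold lies at $1-1/q$.

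## 1 INTRODUCTION

Parallel masked generation saves time by committing many positions per round. Each committed value is drawn from its own conditional distribution, so any dependence inside a batch is lost. A decoder can limit this loss by planning its batches in advance or by choosing them from the values it sees. Filling one position at a time is always exact, so the second option can save fewer than $L$ rounds on a sequence of length $L$. How close to this limit can the saving be?

The closest result is due to Anonymous (2026). They construct pairwise-independent targets with alphabet size four and exact adaptive depth three, on which every value-oblivious policy needs $\Omega(L/\log L)$ rounds to reach total variation (TV) error $1/20$. They also obtain a linear bound, about $L/64$, with an alphabet of size $\Theta(L\log L)$. In both constructions a hidden *route* selects the dependence pattern. Each payload symbol has one part that carries the dependence and a second part, a tag, that keeps the generated route uniform. A single bit has no room for both.

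Our main idea is to give up uniformity of the route. It is enough that no schedule can put much probability on any single route. We enforce this by adding a small fraction of *decoy* routes, under which the payload is unconstrained. The decoys hold down the posterior weight of every other route until that route has passed many random checks. Since tags are no longer needed, every digit of every payload symbol can carry dependence.

Our contributions are:

- **We prove a linear gap on two symbols.** Three adaptive rounds are exact, while value-oblivious policies need $(1-O(\varepsilon)-o(1))L$ rounds at error $\varepsilon$, and $\Omega(L)$ rounds at every fixed error below one.
- **We match the general upper bounds in order.** The worst-case value of $1-\mathrm{TV}$ decays exponentially in $L/T$. On $2^r$ symbols and at fixed error, value-oblivious policies save only $\Theta(L/r)$ rounds over sequential decoding on the hardest three-round targets.
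- **We locate the amount of uniformity at which the gap ends.** For a prime power $q$, the gap can be linear for $\kappa L$-wise uniform targets when $\kappa<1-1/q$. It is bounded when $\kappa>1-1/q$.

## 2 BACKGROUND AND PROBLEM

**The decoding model.** We use the model of Anonymous (2026). The target $P$ is a known law on $\Sigma^L$, with $|\Sigma|=q$. In each round a policy selects a nonempty batch of unfilled positions. Each selected position is drawn independently from its exact conditional law given the earlier rounds, and is never revised. After a history of probability zero, any completion rule is allowed. We write $Q$ for the output law. A budget of $T$ rounds applies to every run.

**Two policy classes.** A *history-aware* policy may use the generated values. The *exact history-aware depth* of $P$ is the least budget with which such a policy attains $Q=P$. A *schedule* is an ordered partition of the positions. A randomized *value-oblivious* policy draws a schedule independently of all values, and its error is that of the resulting mixture.

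**Uniformity of small sets.** A law is *$k$-wise uniform* if every $k$ coordinates are jointly uniform. All its $k$-coordinate tables then agree with those of the uniform law, which has depth one. We use the $q$-ary entropy

$$H_q(\kappa)=\kappa\log_q(q-1)-\kappa\log_q\kappa-(1-\kappa)\log_q(1-\kappa).$$

It increases from $0$ to $1$ on $[0,1-1/q]$.

**Related bounds.** Random-order schedules have KL error $O((L/T)\log q)$ on every target (Li & Cai, 2025; Lavenant & Zanella, 2025; Chen et al., 2026). Feng et al. (2025) prove a linear lower bound for random-position unmasking. Wen et al. (2026) prove lower bounds for deterministic history-aware policies, including order $L/\log L$ on a binary target. Their question about linear history-aware depth is different from ours, since our targets have depth three. Li et al. (2026) and Wu (2026) show that mixtures of schedules can beat every deterministic history-aware policy. Hidden matchings also give lower bounds when the target is unknown (Kawata et al., 2026), and Byramji et al. (2026) separate adaptive from nonadaptive sampling in the cell-probe model.

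**What is left open.** To our knowledge, no earlier result gives a linear advantage for using generated values on a fixed alphabet. Section 3 explains the obstacle on two symbols. Section 4 overcomes it, and Section 5 proves the converse for highly uniform targets.

## 3 WHEN CAN A SCHEDULE STEER THE ROUTE?

Let $\Sigma=\mathbb F_p^r$ with $p$ prime, and let $P$ be a uniform mixture of laws $P_z$ indexed by routes. Under $P_z$ the output is $s_z+W$. Here $s_z\in\Sigma^L$ is a fixed word of *offsets*, and $W$ is uniform on an $\mathbb F_p$-subspace that depends on $z$.

**A batch can select its own route.** Suppose $P$ has uniform marginals. Suppose also that, under $P_z$, the values on a set $A_z$ are uniform and determine the rest. Finally, suppose the other routes together allow only a $\delta$ fraction of the words on $A_z$. Filling $A_z$ first then eliminates all other routes with probability $1-\delta$, and a second round completes the sample. If this holds for every $z$, a random choice of $z$ samples $P$ within error $\delta$ in two value-oblivious rounds. This is the mechanism used by Li et al. (2026), and a lower bound has to exclude it.

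**Following one run.** Fix a schedule and number the positions $1,\dots,L$ in the order filled, with a fixed order inside each batch. Let $b(t)$ be the number of positions in batches before that of $t$. A *run* draws $x_t$ from $P(X_t=\cdot\mid x_{\le b(t)})$. For the analysis, we stop a run when this history has probability zero. Such a run cannot end in the support of $P$.

A prefix *fits* $z$ if it has positive probability under $P_z$. Let $\delta_z(t)$ be the fraction of $\Sigma^t$ that fits $z$. It does not depend on the offsets. The *weight* of $z$ at a history $h$ is

$$w_z(h)=\frac{P_z(h)}{\sum_yP_y(h)}.$$

**Lemma 3.1 (Adviser form).** Suppose a run has produced $x_{<t}$ and does not stop at $t$.

1. Its next symbol can be generated by drawing an *adviser* $y$ with probability $w_y(x_{\le b(t)})$, drawing some $v\in\Sigma$, and setting $x_t=s_y(t)+v$. The law of $(y,v)$ does not depend on offsets at positions $t,\dots,L$.
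2. If $x_{<t}$ fits $z$, then $x_{\le t}$ fits $z$ exactly when $x_t-s_z(t)$ lies in a certain subset of $\Sigma$. This subset has density $\delta_z(t)/\delta_z(t-1)\ge1/q$ and does not depend on those offsets.

*Proof.* The singleton conditional of $P$ is the weighted average of those of the routes. Given $y$, draw $v$ from the law of $W_t$ under route $y$, conditioned on $W_{\le b(t)}=(x-s_y)_{\le b(t)}$. For the second claim, take the values of $W_t$ that extend $(x-s_z)_{<t}$. All nonempty fibers of a linear projection have the same size, which gives the density. □

The law of the first $t$ symbols of a run depends only on the marginals of the routes on the first $t$ positions. We use this fact repeatedly.

## 4 HIGHLY UNIFORM TARGETS WITH A LINEAR GAP

### 4.1 One construction for every prime-power alphabet

Write $x_+=\max\{x,0\}$. The parameter $m$ below trades the size of the target's description against an additive error term.

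**Theorem 4.1 (Linear adaptivity separation).** Fix a prime $p$, an alphabet size $q=p^r$, and constants

$$0<\kappa<1-1/q,\qquad 0<\gamma<1-\sqrt{H_q(\kappa)}.$$

There is $\beta>0$ such that, for all sufficiently large $L$ and every integer $m$ with $10\log_qL\le m\le\beta L$, some target $P$ on $\Sigma^L$ has the following properties.

1. $P$ is $\lfloor\kappa L\rfloor$-wise uniform.
2. $P$ has exact history-aware depth three.
3. Every randomized value-oblivious policy with at most $T\le\gamma L/4$ rounds satisfies
$$1-\mathrm{TV}(P,Q)\le\exp\Big(-\frac{\gamma^2L}{16T}\Big)+q^{-m/4}.\tag{1}$$
4. For each fixed $\tau>0$, every randomized value-oblivious policy with at most $\tau L$ rounds satisfies
$$1-\mathrm{TV}(P,Q)\le\exp\Big(-r\big(1-\tfrac1p\big)\sum_{j\ge1}(\gamma-j\tau)_+\Big)+o(1).\tag{2}$$
The $o(1)$ term is uniform over $m$ and the policy.

Two choices of $m$ are useful. With $m=\lceil10\log_qL\rceil$, the target has a polynomial-size description and polynomial-time exact singletons. With $m=\lfloor\beta L\rfloor$, there is a constant $c>0$ such that

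$$1-\mathrm{TV}(P,Q)\le2e^{-cL/T}\qquad\text{for every }T\ge1.\tag{3}$$

This follows from (1) when $T\le\gamma L/4$, and it is trivial for larger $T$ once $c\le(\gamma\ln2)/4$.

**Corollary 4.2 (Two symbols, error $1/20$).** For all sufficiently large $L$, some $\lfloor10^{-6}L\rfloor$-wise uniform binary target has exact history-aware depth three, while every randomized value-oblivious policy with TV error at most $1/20$ needs more than $0.89L$ rounds.

*Proof.* Since $H_2(10^{-6})<0.005^2$, we may take $\gamma=0.995$. At $\tau=0.89$, the right side of (2) tends to $e^{-0.0525}<0.95$. □

### 4.2 A padded edge code

Choose constants $\kappa'\in(\kappa,1-1/q)$, $R$ and $\theta>0$ with

$$H_q(\kappa')<R<\theta^2,\qquad\theta<1-\gamma.$$

For $n$ divisible by $2r$, let $G$ be the graph on $n$ vertices formed by disjoint copies of $K_{r,r}$. In the binary case it is a perfect matching. The symbol at a vertex consists of one digit in $\mathbb F_p$ for each incident edge.

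Put $d=r\lceil Rn/2\rceil$ and attach a vector $g_e\in\mathbb F_p^d$ to each edge. Draw independent uniform digits $U_e$ and an independent uniform *pad* $V\in\mathbb F_p^d$. The left and right ends of $e$ receive

$$U_e\qquad\text{and}\qquad U_e+\langle g_e,V\rangle.\tag{4}$$

The result is a uniform word of an $\mathbb F_p$-linear code $C\subseteq\Sigma^n$. The pad hides the edges from small sets of vertices. Once the pad is known, the digit at either end of an edge forces the digit at the other.

Given $\eta>0$, put $n_0=\lfloor\theta n\rfloor$, $n_1=\lfloor\eta n\rfloor$ and $u=n-n_0-n_1$. Call a set $I$ of $n_0$ vertices *regular* if:

- **(R1)** The symbols on $I$ determine $V$, and the restrictions of codewords form at most an $e^{-\eta n}$ fraction of $\Sigma^I$.
- **(R2)** At least $2\eta n$ vertices outside $I$ have a neighbor in $I$.
- **(R3)** Every set of $u$ vertices outside $I$ spans at least $r\gamma u/2$ edges.

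**Lemma 4.3 (Base code).** There is $\eta>0$ with $1-\theta-\eta>\gamma$ such that, for all large $n$ divisible by $2r$, the vectors $g_e$ can be chosen with these properties:

1. A uniform codeword is $\lfloor\kappa'n\rfloor$-wise uniform.
2. There is an *information set*, a vertex set whose symbols are jointly uniform and determine the codeword.
3. A uniform set of $n_0$ vertices is regular with probability at least $1-e^{-\eta n}$.

Appendix A gives the proof. We fix such a code.

### 4.3 Live routes and decoys

We keep the division into anchors and payload used by Anonymous (2026). Let $a\in[6m,6m+2r)$ be the integer for which $n=L-a$ is divisible by $2r$. There are $a$ *anchor* positions and $n$ *payload* positions.

There are $M=q^a$ routes. We designate $q^{5m}$ of them as *decoys* and call the others *live*. The *route table* consists of three independent random choices:

- a uniform bijection from the routes to $\Sigma^a$, giving the anchor part of each $s_z$;
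- an independent uniform payload part for each $s_z$;
- for each live route, an independent uniform bijection $\pi_z$ from the payload positions to the vertices of $G$.

Under $P_z$ the output is $s_z+W$, where $W$ is zero on the anchors. For a decoy, the payload of $W$ is uniform on $\Sigma^n$. For a live route, $W_i=c_{\pi_z(i)}$ with $c$ uniform in $C$. The target is

$$P=\frac1M\sum_zP_z.$$

The table is drawn once and is then known to every policy.

We choose $\beta$ small enough that, for all large $L$ and all $m\le\beta L$,

$$\kappa'n\ge\kappa L,\qquad u\ge\gamma L,\qquad e^{-\eta n}\le M^{-2},\qquad L^2(1-\eta^2/2)^{n_1}\le q^{-m}.\tag{5}$$

**Uniformity.** The anchors are jointly uniform and identify the route. Given the route, the payload is $\lfloor\kappa'n\rfloor$-wise uniform. Thus part 1 of Theorem 4.1 holds for every table.

**The exact sampler.** Fill the anchors first. If they name a decoy, fill the whole payload next. Otherwise fill the positions that $\pi_z$ maps into the information set, and then fill the rest. Every batch is conditionally uniform or conditionally constant, so $Q=P$.

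**Computation.** The table has size $q^{O(m)}$. Gaussian elimination gives each route's likelihood and singleton conditional at any history. Exact singletons therefore take time $q^{O(m)}$, which is polynomial in $L$ for the smallest allowed $m$.

### 4.4 Why no schedule can steer

Call a table *balanced* if every assignment to any $j<4m$ anchors matches at least $q^{5m-j}/2$ decoys. The number of matching decoys is a hypergeometric variable $Z$ with mean $q^{5m-j}\ge q^m\ge L^{10}$. Such variables obey the Chernoff bound $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ (Hoeffding, 1963). The table is therefore unbalanced with probability at most $(q+1)^ae^{-L^{10}/8}$.

Fix a schedule and put $\Delta=q^{-4m}$. Define

$$t_z=\min\{t:\delta_z(t)\le\Delta\}.$$

This time exists because $\delta_z(L)\le q^{-a}$. A run *adopts* $z$ if its first $t_z$ symbols fit $z$. Let $\mu_z$ be the probability of adoption, given the table.

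**Lemma 4.4 (No steering).** For each fixed schedule and all large $L$,

$$\Pr\Big(\text{the table is balanced and }\max_z\mu_z>q^{-m}\Big)\le e^{-L^2}.$$

The proof considers $L^2$ runs on one table. Before time $t_z$, the decoys prevent $z$ from advising often. Groups of runs that have adopted no common route therefore use nearly independent offsets. Joining two such groups at some route costs a factor of about $M\Delta^2=O(q^{-2m})$. Appendix B turns this into a count of trees.

### 4.5 From hidden routes to random ties

Take $u$ slots divided into at most $T$ batches. Take a set $J$ of $u$ vertices spanning at least $r\gamma u/2$ edges, and place it in the slots by a uniform bijection. A *tie* is an edge whose two ends land in the same batch. Let $Y$ count the ties. Define $\Phi(T)$ as the maximum of $\mathbb E\,p^{-Y}$ over all such divisions and sets $J$.

**Proposition 4.5 (One table for all schedules).** With probability $1-e^{-\Omega(L)}$, the table has the following property. For every $T$, every randomized value-oblivious policy with at most $T$ rounds satisfies

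$$1-\mathrm{TV}(P,Q)\le\Phi(T)+q^{-m/4}.$$

The proof, in Appendix C, splits the payload into three phases. Apart from a few exceptional routes, the first $n_0$ positions leave a short list of live candidates. The next $n_1$ positions reduce that list to at most one. The survivor's last $u$ vertices are still randomly placed, and it passes each tie with probability at most $1/p$. Lemma 4.4 makes this estimate concentrated enough to hold for all schedules at once.

**Lemma 4.6 (Ties).** If $T\le\gamma L/4$, then $\Phi(T)\le\exp(-\gamma^2L/(16T))$. If $T\le\tau L$ for a fixed $\tau>0$, then

$$\Phi(T)\le\exp\Big(-r\big(1-\tfrac1p\big)\sum_{j\ge1}(\gamma-j\tau)_+\Big)+o(1).$$

Appendix D proves this lemma.

*Proof of Theorem 4.1.* Fix a table given by Proposition 4.5. Lemma 4.6 gives (1) and (2), since $q^{-m/4}\le L^{-5/2}$. Section 4.3 gives uniformity and an exact three-round sampler. As observed by Anonymous (2026), every policy with at most two rounds is value-oblivious: its first batch precedes all values, and its second batch is forced. By (1), no such policy is exact for large $L$. □

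### 4.6 How large can any gap be?

Two symbols and three rounds are the smallest values at which a gap can occur. The rates in Theorem 4.1 are also of the best possible order.

For a target $P$, consider the least budget with which a randomized value-oblivious policy reaches TV error at most $\varepsilon$. Let $T_{q,\varepsilon}(L)$ be its maximum over targets on $\Sigma^L$ with exact history-aware depth at most three.

**Corollary 4.7 (Worst-case rates).**

1. For every target and every $T$, some value-oblivious policy with at most $T$ rounds has $1-\mathrm{TV}(P,Q)\ge\frac12q^{-L/T}$. Hence (3) is optimal up to constants, and $T_{q,\varepsilon}(L)=\Theta(L)$ for every fixed prime power $q$ and $\varepsilon<1$.
2. For fixed $q=2^r$ and $0<\varepsilon<1$,
$$1-\frac2r\ln\frac1{1-\varepsilon}-o(1)\ \le\ \frac{T_{q,\varepsilon}(L)}L\ \le\ 1-\frac{\varepsilon^2}{2r}+o(1).$$

The policies in this corollary come from the known analysis of random orders. Appendix E gives the details. In particular, a large enough fixed alphabet forces $0.99L$ rounds even at error $0.99$.

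## 5 THE OTHER SIDE OF THE THRESHOLD

Theorem 4.1 allows every $\kappa<1-1/q$. Beyond this value, generated values can save only a bounded number of rounds at fixed error.

**Theorem 5.1 (Bounded depth above the threshold).** Let $q\ge2$, $0<\zeta\le1/q$ and $0<\varepsilon<1$. Suppose $P$ is $k$-wise uniform on $\Sigma^L$ with $k\ge(1-1/q+\zeta)L$. Then one deterministic schedule reaches TV error at most $\varepsilon$ within

$$2+\log_q\frac1{\zeta\varepsilon^2}$$

rounds.

*Proof.* The first step is the spectral argument for the orthogonal-array bound of Friedman (1992) and Bierbrauer (1995). Identify $\Sigma$ with $\mathbb Z_q$ and expand the density $f=q^LP$ in characters. Write $|\omega|$ for the number of nonzero entries of a frequency $\omega$. Then $\hat f(0)=1$, and $\hat f(\omega)=0$ for $1\le|\omega|\le k$.

The adjacency operator $A$ of the Hamming graph has eigenvalue $(q-1)L-q|\omega|$ at frequency $\omega$. Both $f$ and the entries of $A$ are nonnegative, so

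$$0\le\langle f,Af\rangle\le(q-1)L-q\zeta L\sum_{\omega\ne0}|\hat f(\omega)|^2.$$

The last sum is therefore at most $1/\zeta$.

Let $S$ consist of $j=\lceil\log_q(1/(\zeta\varepsilon^2))\rceil$ positions drawn uniformly with replacement. A frequency with $|\omega|>k$ vanishes on $S$ with probability at most $q^{-j}$. Hence some $S$ satisfies

$$\sum_{\omega\ne0,\ \omega_S=0}|\hat f(\omega)|^2\le q^{-j}/\zeta\le\varepsilon^2.$$

The left side is the $\chi^2$ divergence from uniform of the marginal outside $S$. By Cauchy–Schwarz, that marginal is within TV distance $\varepsilon$ of uniform.

Fill the complement of $S$ in one round, which produces a uniform word. Then fill $S$ one position at a time. The later rounds apply the exact conditional law at every history of positive probability, so the error stays at most $\varepsilon$. The schedule has at most $1+j$ rounds. □

## 6 CONCLUSION

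Using generated values can reduce the depth of binary masked generation from most of the sequence length to three. For prime-power alphabets, a linear gap survives uniformity on any fixed fraction of positions below $1-1/q$ and disappears above it.

Our route tables are random, and even the polynomial-size version is much larger than the quadratic table of Anonymous (2026). We do not extend their results on action information or inexact singletons. We also leave open the best constant in (3) and the exact dependence on $\varepsilon$ in Corollary 4.7.

## A PROOF OF THE BASE-CODE LEMMA

We prove Lemma 4.3 by drawing the vectors $g_e$ independently and uniformly. Write $E=rn/2$ for the number of edges of $G$, and $E(S)$ for the number inside a vertex set $S$.

**Uniformity.** This is a Gilbert–Varshamov count. The symbols on $S$ fail to be uniform exactly when some nonzero linear form supported on $S$ vanishes on $C$. By (4), such a form has coefficients $-\omega_e$ and $\omega_e$ at the two ends of each edge, with $\sum_e\omega_eg_e=0$.

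If the form involves at most $\kappa'n$ vertices, then it involves at most $\kappa'n/2$ of the $n/2$ vertices on one side. Its coefficients on either side determine $\omega$. The volume bound for Hamming balls thus leaves at most $2q^{H_q(\kappa')n/2}$ candidates. Each nonzero candidate satisfies the equation with probability $p^{-d}\le q^{-Rn/2}$. Property 1 therefore fails with probability $e^{-\Omega(n)}$.

**An information set.** Fix $d/r$ right vertices. The $d$ vectors on their edges form a basis with probability $\prod_{i=1}^d(1-p^{-i})>1/4$. In that case, the symbols on these vertices and on all left vertices are a bijective linear image of $(U,V)$. This gives property 2.

**Regular sets.** Fix $\alpha>0$ smaller than each of

$$\theta^2-R,\qquad\theta(1-\theta),\qquad(1-\theta)(1-\theta-\gamma).$$

First include each vertex in $I$ independently with probability $n_0/n$. Then $E(I)$ is a sum of independent bounded terms, one for each copy of $K_{r,r}$. Hoeffding's inequality gives

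$$|E(I)-\theta^2E|\le\alpha E\tag{6}$$

except with probability $e^{-\Omega(n)}$. The event $|I|=n_0$ has probability at least $1/(n+1)$, so the same conclusion holds for a uniform set of size $n_0$.

Assume (6). Then $E(I)-d=\Omega(n)$. The vectors on the edges inside $I$ fail to span $\mathbb F_p^d$ with probability at most $p^{d-E(I)}$. When they span, the digit differences along these edges determine $V$. Those $E(I)$ differences take at most $p^d$ joint values, so restrictions of codewords have density at most $p^{d-E(I)}$. This gives (R1) for small $\eta$.

Since $G$ is $r$-regular, exactly $rn_0-2E(I)$ edges leave $I$. They reach at least $(\theta(1-\theta)-\alpha)n-1$ outside vertices. This gives (R2) for small $\eta$.

The complement of $I$ spans $E-rn_0+E(I)$ edges, and deleting $n_1$ vertices removes at most $2\eta E$ of them. For small $\eta$, the number remaining is at least

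$$\big((1-\theta)^2-\alpha-2\eta\big)E\ge\gamma(1-\theta)E\ge r\gamma u/2.$$

This gives (R3).

Decrease $\eta$ so that $1-\theta-\eta>\gamma$ and the failure probability, over both $I$ and the vectors, is at most $e^{-2\eta n}$. By Markov's inequality, property 3 fails for at most an $e^{-\eta n}$ fraction of the choices of vectors. All three properties hold together with probability at least $1/4-o(1)$. □

## B PROOF OF THE NO-STEERING LEMMA

Fix the schedule and condition on all the bijections $\pi_y$. This fixes every $\delta_y(t)$ and $t_y$. Put $K=L^2$ and recall that $q^m\ge L^{10}$. We bound the $K$th moment of $\mu_z$ by a union bound over witness trees, a device familiar from Moser & Tardos (2010).

### B.1 Light routes

Call $y$ *light at $t$* if $b(t)<t_y$, and *heavy at $t$* otherwise. A heavy route can advise only runs that have adopted it.

Suppose the table is balanced and $y$ is light at $t$. Let $h$ be a history of length $b=b(t)$, and let $j$ be the number of anchors in it. Since $\Delta<\delta_y(b)\le q^{-j}$, we have $j<4m$. Also,

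$$P_y(h)\le q^{-b}/\delta_y(b)\le q^{4m-b}.$$

At least $q^{5m-j}/2$ decoys each give $h$ probability $q^{j-b}$. Therefore

$$w_y(h)\le2q^{-m}.\tag{7}$$

### B.2 The witness tree

Fix a route $z$ and take $K$ runs that are independent given the table. Start with the runs as isolated vertices. Process the routes in nondecreasing order of $t_y$, breaking ties by a fixed rule and ending with $z$. If the runs adopting $y$ meet at least two current components, add $y$ as a vertex. Join it to the first adopting run in each of those components.

Suppose all runs adopt $z$. The result is then a tree $\mathcal T$ on the $K$ runs and $j\le K-1$ routes, with $K+j-1$ edges. Each of its routes has $t_y\le t_z$.

Now fix one possible tree $\mathcal T$. At position $t$, call a route $y$ of $\mathcal T$ and its edges *active* if $t_y\ge t$. Deleting the active routes leaves components that we call *$t$-clusters*.

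If the table is balanced and the construction yields $\mathcal T$ with all runs adopting $z$, then the following events hold for every $t\le t_z$.

- $\mathcal A_t$: No run stops at or before $t$. Every route light at $t$ satisfies (7) in each run. Any two runs that adopt the same route heavy at $t$ lie in the same $t$-cluster.
- $\mathcal B_t$: For every edge $(i,y)$ active at $t$, the first $t$ symbols of run $i$ fit $y$.

To see the last clause of $\mathcal A_t$, note that a heavy route has $t_y<t$. Once it has been processed, its adopters are connected through routes that are inactive at $t$.

Let $\mathcal H_{t-1}$ record all offsets and all runs before position $t$. It determines $\mathcal A_t$ and $\mathcal B_{t-1}$, where $\mathcal B_0$ is the sure event.

### B.3 The cost of one position

We claim that, on $\mathcal A_t\cap\mathcal B_{t-1}$,

$$\Pr(\mathcal B_t\mid\mathcal H_{t-1})\le\Big(1+\frac1L\Big)^2\,\Pi_t,\qquad\Pi_t:=\prod_{(i,y)\text{ active at }t}\frac{\delta_y(t)}{\delta_y(t-1)}.\tag{8}$$

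Draw the pairs $(y_i,v_i)$ of Lemma 3.1 for the $K$ runs in turn. Given $\mathcal H_{t-1}$, they are independent of the offsets at $t$.

Call run $i$ *exceptional* if $y_i$ is light and either belongs to $\mathcal T$ or equals one of $y_1,\dots,y_{i-1}$. By (7), this has conditional probability at most $4Kq^{-m}$. The number $\xi$ of exceptional runs thus satisfies

$$\mathbb E[q^\xi\mid\mathcal H_{t-1}]\le(1+4Kq^{1-m})^K\le1+1/L.\tag{9}$$

Condition on all the pairs $(y_i,v_i)$. By Lemma 3.1, an active edge $(i,y)$ requires $s_{y_i}(t)-s_y(t)$ to lie in a fixed set of density $\delta_y(t)/\delta_y(t-1)$. Form a multigraph $\Gamma$ on routes, with one edge $\{y_i,y\}$ for each such requirement.

**Deleting at most $\xi$ edges makes $\Gamma$ a forest.** Temporarily give each exceptional run a private copy of its adviser. No adviser is now an active route, because active routes are light. If two runs still share an adviser, it is heavy, and $\mathcal A_t$ places the runs in one cluster.

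We may therefore map each adviser to the cluster of its runs and each active route to itself. This maps the modified graph, injectively on edges, into the tree obtained from $\mathcal T$ by contracting the clusters. A cycle would map to a closed trail in a tree, so the modified graph is a forest. Identifying a private copy with its original raises the cycle rank by at most one. This proves the assertion.

**Payload positions.** Here the offsets at $t$ are independent and uniform. Their differences along the edges of a forest are also independent and uniform. Each deleted requirement has density at least $1/q$. All requirements therefore hold with probability at most $q^\xi\Pi_t$.

**Anchor positions.** Since $t\le t_z$, fewer than $4m$ anchors precede $t$. Routes that agree on those anchors form classes of a common size $N\ge q^{2m}$. The symbols at $t$ split each class into $q$ equal parts, uniformly and independently across classes.

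The requirements involve at most $2K$ routes. When their symbols are exposed one at a time, any given value has conditional probability at most $(N/q)/(N-2K)$. Their joint probability mass function is thus at most $(1-2K/N)^{-2K}\le1+1/L$ times the uniform one. The requirements hold with probability at most $(1+1/L)q^\xi\Pi_t$.

In both cases, averaging with (9) proves (8).

### B.4 Summing over trees

Apply (8) successively for $t\le t_z$. The factors belonging to an edge $(i,y)$ telescope to $\delta_y(t_y)\le\Delta$. A fixed tree with $j$ routes therefore contributes probability at most $e^2\Delta^{K+j-1}$.

There are at most $M^j$ choices of routes. By Cayley's formula, each choice supports at most $(2K)^{2K}$ trees. Since $M\Delta\ge1$,

$$\mathbb E\big[\mathbf 1_{\rm balanced}\,\mu_z^K\big]\le e^2(2K)^{2K}\sum_{j=1}^{K-1}M^j\Delta^{K+j-1}\le e^2K(2K)^{2K}(M\Delta^2)^{K-1}.$$

Now $M\Delta^2\le q^{2r-2m}$. Markov's inequality and a union bound over $z$ bound the probability in Lemma 4.4 by

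$$e^2KMq^{2m}\big(4K^2q^{2r-m}\big)^K\le e^2L^2q^{2L}\big(4q^{2r}L^{-6}\big)^{L^2}\le e^{-L^2}$$

for large $L$. The bound holds for every choice of the bijections, so we may remove the conditioning. □

## C PROOF OF THE REDUCTION TO TIES

We prove Proposition 4.5. Fix a schedule with $T$ batches. Let $t'$ and $t''$ be the positions of its $n_0$th and $(n_0+n_1)$th payload coordinates.

Call a live route *regular* if $\pi_z$ maps the first $n_0$ payload positions onto a regular set $I_z$, and *irregular* otherwise. By (R1) and (5), a regular route has $\delta_z(t')\le M^{-2}\le\Delta$. Hence $t_z\le t'$.

### C.1 Short lists

Let $\mathcal L$ be the event that:

- fewer than $L$ live routes are irregular; and
- every word on the first $n_0$ payload positions is allowed by fewer than $L$ regular routes.

A live route is irregular with probability at most $M^{-2}$. Its payload offsets are uniform, so it is regular and allows a given word with probability at most $M^{-2}$. Each kind of event is independent across routes. A union bound over sets of $L$ routes and over words gives

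$$\Pr(\mathcal L^c)\le(1+q^L)M^LM^{-2L}\le L^{-2L},\tag{10}$$

using $M\ge L^{60}$.

The *tail* of a regular route consists of its values of $\pi_z$ and its payload offsets after $t'$. Let $\mathcal F$ record the whole table except these tails. It determines $\mathcal L$ and the law of a run through $t'$. Given $\mathcal F$, the tails are independent and uniform.

Let $F$ be the probability, given the table, that a run's complete output fits some regular route.

### C.2 The conditional mean

We show that, on $\mathcal L$,

$$\mathbb E[F\mid\mathcal F]\le\Phi(T)+q^{-m}.\tag{11}$$

Generate one run together with the tails, position by position. We use two facts about a regular route $z$ that still fits just before a payload position $t>t'$.

- **(a)** For each edge from $\pi_z(t)$ to an already filled vertex, fitting $z$ forces the corresponding digit of $x_t-s_z(t)$. This holds because (R1) determines the pad.
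- **(b)** If the adviser at $t$ is not $z$, then $x_t-s_z(t)$ is uniform. This follows from Lemma 3.1 and the fresh offset $s_z(t)$.

**At most one route survives the middle phase.** Condition on the run through $t'$. Fewer than $L$ regular routes fit it. Fix two of them, $y$ and $z$.

At each of the next $n_1$ payload positions, (R2) leaves $y$ at least $\eta n$ unused vertices adjacent to $I_y$, and likewise for $z$. With conditional probability at least $\eta^2$, both routes map the position to such a vertex. If both still fit, each then has a forced digit by (a). The adviser differs from at least one of them, and by (b) that route survives with probability at most $1/2$.

Both routes therefore fit through $t''$ with probability at most $(1-\eta^2/2)^{n_1}$. By (5), two or more regular routes survive with probability at most $q^{-m}$.

**The survivor pays for its ties.** Condition further on the run and all tails through $t''$. Suppose exactly one regular route $z$ still fits. The rest of $\pi_z$ is a uniform bijection from the last $u$ payload positions onto a set $J$ outside $I_z$. By (R3), this is an experiment of the kind that defines $\Phi(T)$.

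Condition on this bijection, and let $Y_t$ count the ties whose later end is at $t$. By (a), the corresponding $Y_t$ digits of $x_t-s_z(t)$ are forced. If the adviser is not $z$, they are uniform by (b).

If the adviser is $z$, the draw conditions only on earlier batches. Neither end of any of these edges lies in an earlier batch. Their variables $U_e$ in (4) are thus independent of that history and of the pad, so the $Y_t$ digits are again uniform.

Route $z$ consequently survives position $t$ with conditional probability at most $p^{-Y_t}$. It survives to the end with probability at most $p^{-Y}$. Averaging over the bijection proves (11).

### C.3 Concentration

Put $b=b(t'+1)\le t'$. For a regular route $z$, let $\alpha_z$ be the probability that a run fits $z$ through $t'$. Let $\bar w_z$ be the run's expected value of $w_z(x_{\le b})$, counting zero if the run has stopped or this history has probability zero. Both numbers are determined by $\mathcal F$. We claim that changing the tail of $z$ changes $F$ by at most

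$$c_z=\alpha_z+L\bar w_z.$$

Couple runs on the two tables so that they agree through $t'$. With probability $\alpha_z$ this prefix fits $z$. Suppose it does not.

In the batch containing $t'+1$, the two tables give the same weights. In every later batch, $z$ has weight zero under both tables and all other routes are unchanged. The runs can therefore be kept equal unless $z$ advises in the batch containing $t'+1$. That event has probability at most $L\bar w_z$. A common output fits $z$ under neither table, and it fits the same other routes under both. This proves the claim.

McDiarmid's inequality (1989) states that a function of independent variables with bounded differences $c_z$ exceeds its mean by more than $x$ with probability at most $\exp(-2x^2/\sum_zc_z^2)$. Applied given $\mathcal F$, it shows that

$$F\le\mathbb E[F\mid\mathcal F]+L\Big(\sum_zc_z^2\Big)^{1/2}\tag{12}$$

except with probability $e^{-2L^2}$.

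Suppose now that the table is balanced, that $\mathcal L$ and (12) hold, and that $\max_z\mu_z\le q^{-m}$. Since $t_z\le t'$, we have $\alpha_z\le\mu_z\le q^{-m}$. We also have $\bar w_z\le2q^{-m}$. This follows from (7) if $z$ is light at $t'+1$, and from $\bar w_z\le\mu_z$ if it is heavy. Thus $c_z\le3Lq^{-m}$.

The list bound gives $\sum_z\alpha_z\le L$, and $\sum_z\bar w_z\le1$. Hence $\sum_zc_z\le2L$ and $\sum_zc_z^2\le6L^2q^{-m}$.

Let $\mathcal S$ be the union of the supports of the live routes. An output that fits a route has adopted it, so the irregular routes contribute at most $Lq^{-m}$ to $Q(\mathcal S)$. With (11) and (12), this gives

$$Q(\mathcal S)\le\Phi(T)+(L+1)q^{-m}+\sqrt6\,L^2q^{-m/2}.\tag{13}$$

### C.4 All schedules and their mixtures

There are at most $L^L$ schedules. By the balance estimate, Lemma 4.4, (10) and (12), inequality (13) holds for all of them except with probability

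$$(q+1)^ae^{-L^{10}/8}+L^L\big(e^{-L^2}+L^{-2L}+e^{-2L^2}\big)=e^{-\Omega(L)}.$$

The set $\mathcal S$ does not depend on the schedule, and $\Phi$ is nondecreasing. So (13) also holds for every mixture of schedules with at most $T$ batches. The decoys have total target mass $q^{5m-a}\le q^{-m}$. For large $L$,

$$1-\mathrm{TV}(P,Q)\le Q(\mathcal S)+P(\mathcal S^c)\le\Phi(T)+3L^2q^{-m/2}\le\Phi(T)+q^{-m/4},$$

where the last step uses $q^{m/4}\ge L^{5/2}$. □

## D COUNTING TIES

We prove Lemma 4.6. Recall that $u\ge\gamma L$.

### D.1 The exponential bound

The graph $G$ is a union of $r$ perfect matchings, so $J$ contains at least $\gamma u/2$ disjoint edges. Place $\lceil\gamma u/4\rceil$ of them one at a time.

Before each placement, $\phi\ge u/2\ge2T$ slots are free. If $\phi_s$ of them lie in batch $s$, the next edge is a tie with conditional probability

$$\frac{\sum_s\phi_s(\phi_s-1)}{\phi(\phi-1)}\ge\frac{\phi^2/T-\phi}{\phi^2}\ge\frac1{2T}.$$

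Since $p\ge2$,

$$\mathbb E\,p^{-Y}\le\Big(1-\frac1{4T}\Big)^{\gamma u/4}\le\exp\Big(-\frac{\gamma^2L}{16T}\Big).$$

### D.2 Linearly many rounds

We may assume $\tau<\gamma$. Put $D=\lfloor\gamma/\tau\rfloor$ and order the slots within each batch. Mark a pair of slots if they lie in one batch at distance at most $D$. The marked pairs form a graph of maximum degree at most $2D$. Their number $\nu$ satisfies

$$\sum_{j=1}^D(u-jT)_+\le\nu\le Du.$$

Let $Y'\le Y$ count the marked pairs that receive an edge of $G$. Put $\lambda=2\nu E(J)/u^2$. Since $r\gamma u/2\le E(J)\le ru/2$ and $T/u\le\tau/\gamma$,

$$r\sum_{j\ge1}(\gamma-j\tau)_+\le\lambda\le rD.\tag{14}$$

We compute the factorial moments of $Y'$. Fix $\ell\ge1$, and let the implied constants below depend only on $\ell$, $r$ and $D$.

There are $\nu^\ell-O(u^{\ell-1})$ ordered tuples of $\ell$ disjoint marked pairs. All pairs of such a tuple receive edges with probability

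$$\frac{(2E(J))^\ell-O(u^{\ell-1})}{u(u-1)\cdots(u-2\ell+1)}.$$

These tuples contribute $\lambda^\ell+O(1/u)$.

Any other tuple of distinct marked pairs forms a graph with $c$ components and $v\ge2c+1$ slots. Both the marked graph and $G$ have bounded degree. Hence there are $O(u^c)$ such tuples, and each succeeds with probability $O(u^{c-v})$. Together they contribute $O(1/u)$. It follows that

$$\mathbb E\binom{Y'}{\ell}=\frac{\lambda^\ell}{\ell!}+O(1/u).$$

Put $x=1-1/p$. For every even $k$, the Bonferroni inequalities give

$$\mathbb E\,p^{-Y}\le\mathbb E(1-x)^{Y'}\le\sum_{\ell=0}^k\frac{(-x\lambda)^\ell}{\ell!}+O_k(1/u).$$

As $k$ grows, the sum converges to $e^{-x\lambda}$ uniformly for $0\le\lambda\le rD$. Let $u\to\infty$, then let $k\to\infty$, and apply (14). □

## E PROOF OF THE WORST-CASE RATES

We prove Corollary 4.7. The upper bounds on rounds use the random-order analysis of Lavenant & Zanella (2025) and Chen et al. (2026), which we recall.

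Order the positions by a uniform permutation $\sigma$. Let $h_t$ be the average over $\sigma$ of $H(X_{\sigma(t)}\mid X_{\sigma(1)},\dots,X_{\sigma(t-1)})$, in nats. Conditioning reduces entropy, so $\ln q\ge h_1\ge\dots\ge h_L\ge0$. Cut the order into consecutive batches of fixed sizes. Convexity of KL and the chain rule give

$$\mathrm{KL}(P\|Q)\le\sum_{t=1}^L\big(h_{b(t)+1}-h_t\big).\tag{15}$$

**Part 1.** Use at most $T$ batches, each of size at most $\lceil L/T\rceil$. Every decrement $h_i-h_{i+1}$ appears at most $\lceil L/T\rceil-1$ times in (15). Hence $\mathrm{KL}(P\|Q)\le(L/T)\ln q$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ of Bretagnolle & Huber (1979) gives the first claim. The bound $T_{q,\varepsilon}(L)=\Omega(L)$ follows from (3), and $L$ rounds always suffice.

**Part 2, upper bound.** Put $j=\lfloor(\varepsilon^2/r)\lfloor L/2\rfloor\rfloor$. Among the pairs $(2i-1,2i)$, batch the $j$ with the smallest values of $h_{2i-1}-h_{2i}$. Fill all other positions singly. This takes $L-j$ rounds, and (15) gives

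$$\mathrm{KL}(P\|Q)\le\frac{j\ln q}{\lfloor L/2\rfloor}\le\varepsilon^2\ln2.$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds the error by $\varepsilon$.

**Part 2, lower bound.** Fix any positive $\tau<1-\frac2r\ln\frac1{1-\varepsilon}$. If there is none, the claim is trivial. Choose $\gamma<1$ with $e^{-r(\gamma-\tau)/2}<1-\varepsilon$. Then choose $\kappa>0$ with $\gamma<1-\sqrt{H_q(\kappa)}$. By (2), for all large $L$, every randomized value-oblivious policy with at most $\tau L$ rounds has error above $\varepsilon$ on the target of Theorem 4.1. □
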